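# Private Read Update Write (PRUW) of Long Submodels With Constant Communication and Logarithmic Storage Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much storage the databases must touch in private read update write (PRUW) for federated submodel learning (FSL). The existing coded schemes have a communication cost independent of the number $M$ of submodels, but they scan and rewrite the entire storage in every round. We show that this is avoidable when users may interact with the databases. Fix arbitrary capacities, let any $T$ databases collude, and suppose that the capacity outside the $T$ largest exceeds the model size. (No scheme exists if it is below the model size.) For submodels of length $L\ge M^3$, we give a zero-error scheme, perfectly private against the databases, that communicates $O(L)$ symbols and accesses $O(L\log M)$ stored symbols per round. If each database holds at most one model and the total storage is $p$ models, the communication cost is $4+O(T/p)$ for large $p$. With $O(\log M)$ equal databases, polylogarithmic $L$ suffices for a cost of $4+\varepsilon$, logarithmic access and polylogarithmic arithmetic, all averaged over time. Logarithmic access is order-optimal over fields of size at least $\log M$.

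## I. Introduction

In FSL, a model consists of $M$ submodels and each user trains one of them. PRUW lets the user read and update that submodel while the databases learn neither its index nor any values. Jia and Jafar [2] achieved a communication cost that does not grow with $M$. Vithana and Ulukus [1], [3] extended this to databases with heterogeneous capacities.

In these schemes, an answer is a dense combination of the stored symbols, and an update is added to all of them. Each round therefore processes the whole model, which is the burden FSL was meant to remove. Jia and Jafar discuss this access complexity and reduce it per database by the coding factor. For private information retrieval (PIR), covering codes give constant-factor savings [4].

The same issue arises for oblivious RAM (ORAM) [5]. Servers that only store and return data require logarithmic overhead [6], [7]. Constant communication is possible with homomorphic encryption [8], or if traffic between servers is not counted [9]. Without these, the four-server scheme of [10] uses linear server work, and the two-server scheme of [11] reaches constant communication by running PIR over $M^{\Omega(1)}$ blocks. In a model of ORAM composed with PIR, [11] also proves that the communication cost is $\Omega(\log M/\log(cD))$, where the client holds $c$ blocks and PIR runs over $D$ blocks. The information-theoretic scheme of [12] has cost $O(\log M/\log\log M)$.

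In this paper, we obtain constant communication and $O(\log M)$ access together for long submodels. The schemes are perfectly private, and the databases never communicate with each other. To our knowledge, this combination is new for both PRUW and information-theoretic ORAM.

Users append new values to a log. From secret-shared permutation matrices, the databases compute shuffled tables of the log by themselves. Shuffling one table into the next would raise the degree of the sharing at every step. We instead build every table directly from the log, so the degree does not depend on the number of levels.

Several ingredients are known. Hierarchical tables with dummies come from [5], [13], summing slots before download from [14], and server-side hidden shuffles from [8], [15]. A periodically rewritten log appears in write-only ORAM [16]. We also use masks prepared in advance [17], packed sharing and its products [18], [19], [2], and fast matrix multiplication for batches of PIR queries [20]. Our access lower bound adapts the argument of [6], [7].

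## II. Problem Formulation

There are $M$ submodels $W_1,\dots,W_M\in\mathbb F_q^L$ and $N$ databases, any $T$ of which may collude, where $1\le T<N$. Database $n$ has at most $\mu(n)ML$ cells, each holding one symbol. We order the capacities as $\mu(1)\ge\dots\ge\mu(N)>0$ and do not require $\mu(n)\le1$. Let

$$p=\sum_{n=1}^N\mu(n),\qquad \bar\mu=\mu(1),\qquad \sigma=\sum_{n>T}\mu(n).$$

A trusted party initializes the storage. In round $t$, a new user with index $\theta^{[t]}$ exchanges messages with the databases. All parties know $t$, follow the protocol and may use fresh private randomness. There is no communication among users or among databases. A database may use scratch memory during a round, but only its cells survive the round.

*Correctness:* With probability one, user $t$ recovers the current value of submodel $\theta^{[t]}$. The user's update $\Delta^{[t]}$ is then added to this submodel, and the other submodels are unchanged.

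*Privacy and security:* The view of a database consists of its initial content, its randomness and all messages it has received. The joint view of any $T$ databases must have the same distribution for every initial model and every sequence $(\theta^{[t]},\Delta^{[t]})$. For $T=1$, this implies the index privacy, update privacy and submodel security conditions of [1].

*Costs:* The following quantities are counted over all databases in one round and divided by $L$.

- The communication cost $C$ counts uploaded and downloaded symbols, including queries.
- The access cost $C_A$ counts the cells that are read or written.
- The arithmetic cost $C_F$ counts the field operations performed by the databases.

Unlike the scheme of [1], ours use more than one exchange in the reading phase. As in [1], privacy is required only against databases. Our users read a directory that reveals recently requested indices, so they must not pass it to the databases.

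Throughout, $\log$ denotes the logarithm to base 2.

## III. Main Result

Asymptotic notation refers to $M\to\infty$, and its constants may depend on the quantities that are fixed.

**Theorem 1.** *Fix $T$ and capacities with $\sigma>1$, and let $q\ge2N$. For all large $M$ and all $L\ge M^3$, there is a scheme with two reading exchanges and one writing step per round such that, in every round,*

$$C\le 7T+8+\frac{6(T+1)(T+2)}{\sigma-1}+o(1),\qquad C_A\le4(T+1)\log M+O(1).$$

*Moreover, for every fixed $\delta>0$ and field characteristic, there is a $c$ such that $C_F=O(M^\delta)$ whenever $L\ge M^c$.*

**Theorem 2.** *Fix $T$ and an integer $d\ge1$, and put $\kappa=(d+1)T-1$. Fix capacities with $P:=p-(\kappa+1)\bar\mu\ge7$, and let $q\ge2N$. For all large $M$ and all $L\ge M^3$, there is a scheme with two reading exchanges and one writing step per round such that, in every round,*

$$C\le4\Big(1+\frac1{P-6}\Big)\Big(1+\frac{\kappa\bar\mu}{P}\Big)+o(1),\qquad C_A=O(\log M),\qquad C_F=O(M^{2/d}\log M).$$

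**Theorem 3.** *Fix $T$ and $\varepsilon\in(0,1]$. There is a $c$ such that, for all large $M$ and all $L\ge(\log M)^c$, there is an interactive scheme on $N=O(\log M)$ equal databases with total storage $p=O(1/\varepsilon)$, over any field with $q\ge2N$, whose expected costs satisfy*

$$C\le4+\varepsilon,\qquad C_A=O(\log M),\qquad C_F=O(\log^3M)$$

*in the long-run average over rounds.*

**Theorem 4.** *Every scheme has $\sigma\ge1$. If $k=\lfloor\log M\rfloor\ge2$, then its expected access cost, averaged over any $2^k$ consecutive rounds, is at least*

$$\frac{k\ln q}{2(\ln(qk)+2)}.$$

*This is at least $k/10$ when $q\ge\log M$.*

**Remark 1.** For $L\ge M^3$ and $q\ge\max\{2N,\log M\}$, Theorems 1 and 4 determine the optimal orders of communication and access for every fixed set of capacities with $\sigma\ne1$. If $\sigma<1$, PRUW is impossible. If $\sigma>1$, the optimal costs are $\Theta(1)$ and $\Theta(\log M)$, and one scheme attains both. We do not treat $\sigma=1$, and we do not claim optimal constants.

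**Remark 2.** Let $T=d=1$ and $\bar\mu\le1$. When $1/\bar\mu$ and $p/\bar\mu$ are integers of opposite parity, the scheme of [1] has $C=4p/(p-1-\bar\mu)$ and $C_A=pM$. This communication cost and the bound in Theorem 2 both equal

$$4+\frac{4(1+\bar\mu)}p+O(p^{-2}).$$

For $p=100$ and $\bar\mu=1$, they are $4.082$ and $4.085$, respectively. At small storage, our constant is larger. For the twelve-database example of [1], where $C=5.99$ and $C_A=4.3M$, Theorem 1 gives $C\le27.3$ and $C_A\le8\log M+O(1)$.

**Remark 3.** For $T=1$, the scheme of [1] needs at least four databases. Theorem 1 needs only two if each can hold more than one model, or three if each can hold more than half a model.

**Remark 4.** The lower bound of [11] does not apply to our schemes. Its model charges communication for each PIR operation. Here, the outputs of such operations stay in the databases in coded form, and an ordinary read downloads only their sum.

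## IV. Proposed Scheme

We first describe an *instance*, which manages one block of $w$ symbols from each submodel. It runs in epochs of $E$ rounds. In each of the first $E-1$ rounds, the user reads one block and appends its new value, in protected form, to a log. In round $E$, the user downloads all $M$ blocks, applies its own update and sets up the next epoch. The storage mechanism in Section IV-E combines many instances.

### A. Common Components

*Packed sharing:* Fix distinct $\alpha_1,\dots,\alpha_N,f_1,\dots,f_N\in\mathbb F_q$. For a given $y$, let $\phi_1,\dots,\phi_y$ be the Lagrange basis on $f_1,\dots,f_y$. To *$y$-share* a block, cut it into packets $v\in\mathbb F_q^y$ and give database $n$ the value at $\alpha_n$ of

$$F(x)=\sum_{i=1}^yv_i\phi_i(x)+Z(x)\prod_{i=1}^y(x-f_i).\tag{1}$$

Here, $Z$ is a uniformly random polynomial of degree less than $T$, drawn afresh for each packet. Any $T$ shares are jointly uniform, and any $y+T$ shares determine $v$.

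*Tables:* A table for a set $X$ of log entries, with lifetime $b$, has $|X|+b$ slots. Its labels are the members of $X$ and $b$ dummy labels $z_1,\dots,z_b$. A fresh, uniformly random bijection assigns labels to slots. The slot of an entry holds that entry, and the slot of a dummy holds zero.

Write a public range of the log that contains $X$ as a matrix with one entry per row. The table is then $\Pi$ times this matrix, where $\Pi$ is a secret $0/1$ matrix with at most one 1 in each row and column. The user sends shares of $\Pi$, and the databases compute shares of the product as described below.

An entry is *wanted* in a round if it is the most recent entry of the requested block. In the $i$th round of a table's service, the user names one of its slots. This is the slot of the wanted entry if the table holds it, and the slot of $z_i$ otherwise. An entry is wanted in at most one round, because that round supersedes it. Hence no label of a table is used twice.

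*Small tables:* An epoch is divided into periods of $m$ rounds, the last of which may be shorter. Number the rounds within a period from 1, and let $b(u)$ be the largest power of two dividing $u$. At the end of round $u<m$, a table with lifetime $b(u)$ is built for the entries of rounds $u-b(u)+1,\dots,u$. It serves rounds $u+1,\dots,u+b(u)$. It is discarded after its service or at the end of the period.

**Lemma 1.** *In round $v+1$ of a period, at most $\lceil\log m\rceil$ small tables are in service. They have $2v$ slots in total, and each earlier entry of the period lies in exactly one of them. Moreover, $\sum_{u\le v}b(u)\le v\lceil\log m\rceil$.*

*Proof.* Table $u$ is in service exactly when $u\le v<u+b(u)$. These $u$ are the nonzero numbers obtained from $v$ by clearing its lowest $i$ binary digits for some $i\ge0$. There is one for each nonzero digit of $v$, and the intervals $(u-b(u),u]$ partition $(0,v]$. For the last claim, each power $2^i<m$ equals $b(u)$ for at most $v/2^i$ values $u\le v$. ∎

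*Directory:* The directory records the position of the most recent entry of each block and the bijections of the tables in service. It is padded to a fixed length and additively shared among databases $1,\dots,T+1$. Each user first downloads it, and uploads a fresh sharing of its new value in the writing phase. We call the directory and the shares of the matrices $\Pi$ *control data*. Their size does not depend on $w$.

### B. First PRUW Scheme

This scheme uses $j\ge T+1$ databases and one period per epoch, so $m=E$. Let $K=j-T$, and let $jK$ divide $w$.

*Storage:* At the start of an epoch, the user draws independent uniform masks $r_1,\dots,r_E\in\mathbb F_q^w$ and uploads $K$-sharings of two arrays:

- a *main table* with the $M$ blocks and the $E$ masks in a secret uniformly random order;
- a *mask list* with $r_1,\dots,r_E$ in their natural order.

The log is initially empty. Each log entry is cut into $j$ equal parts, and part $i$ is replicated at databases $i,\dots,i+T$, with indices taken modulo $j$.

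To build a small table, the user sends to each such group $T+1$ fresh matrices, one per database, which are uniformly random subject to having sum $\Pi$. Each database multiplies its part of the log range by its matrix. This gives additive shares of the table. An entry or a slot occupies $(T+1)w$ symbols, spread evenly over the $j$ databases.

*Reading phase:* In round $t<E$, the user downloads $r_t$ from the mask list and names one slot in each small table in service. For each of its parts, a database returns the sum of its shares of the named slots. By Lemma 1, the user obtains the wanted entry if one exists, and zero otherwise.

If the requested block has not been requested earlier in the epoch, the user downloads it from the main table. Otherwise, let $s$ be the last round that requested it. The user then downloads $r_s$ from the main table and subtracts it from the wanted entry $c_s$. In both cases, exactly one slot of the main table is read, and it has not been read before.

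*Writing phase:* Let $W$ be the block just read and $\Delta$ its update. The user appends

$$c_t=W+\Delta+r_t\tag{2}$$

to the log and sends the matrices for the next small table. By (2), a later user who computes $c_t-r_t$ obtains the correct value.

*End of the epoch:* In round $E$, the user downloads the main table and one copy of the log. Together with the directory, these determine all current blocks.

**Lemma 2.** *Apart from control data, each database stores at most $(M+(3T+5)E)w/K$ symbols. An epoch communicates at most*

$$\big((7T+8)E+2(T+1)M\big)w\tag{3}$$

*symbols, and its accesses exceed (3) by at most $4(T+1)E\lceil\log E\rceil w$.*

*Proof.* The two arrays take $(M+2E)w/K$ symbols per database. The log and the small tables take at most $3E(T+1)w/j\le3E(T+1)w/K$.

A $K$-shared block occupies $jw/K\le(T+1)w$ symbols. A round $t<E$ transfers two shared blocks, one sum of slots and one entry, which is at most $4(T+1)w$ symbols. Round $E$ transfers $2M+3E$ shared blocks and at most $Ew$ symbols of the log. These add up to at most (3).

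Building a table for $b$ entries touches $3b$ entries and slots. By Lemma 1, building and reading the small tables touches at most $4E\lceil\log E\rceil$ entries and slots per epoch. Every other accessed symbol is uploaded or downloaded. ∎

### C. Second PRUW Scheme

This scheme uses $R=2y+\kappa$ databases, where $y\ge1$ divides $w$ and $\kappa=(d+1)T-1$. Let $18\le M\le E\le\tau M$ and $m=\lceil M/4\rceil$.

*Storage:* Log entries are $y$-sharings of blocks, without masks. An epoch starts with $M$ entries, one for each block. Just before each period, a *main table* with lifetime $m$ is built for the $M$ most recent entries, using the whole log as its range.

Call the larger side $\nu$ of $\Pi$ its dimension, and pad $\Pi$ with zeros to size $2^a\times2^a$, where $2\le2^a\le2\nu$. It is then a diagonal $0/1$ matrix times a permutation matrix. By Beneš' theorem [21], every permutation of $\{0,1\}^a$ is a product of $2a-1$ permutations, each of which can change only one coordinate, and the sequence of coordinates is fixed in advance. Group these factors evenly and absorb the diagonal matrix to obtain

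$$\Pi=\Pi_d\cdots\Pi_1.$$

Each $\Pi_h$ is supported on a public pattern with at most $2^{\lceil(2a-1)/d\rceil}\le8\nu^{2/d}$ positions per row.

For $i\le y$ and $h\le d$, the user sends database $n$ the value at $\alpha_n$ of

$$Q_{i,h}(x)=\Pi_h+(x-f_i)Z_{i,h}(x).\tag{4}$$

On the public pattern, the entries of $Z_{i,h}$ are independent uniform polynomials of degree less than $T$. Elsewhere they are zero, and nothing is sent. Any $T$ evaluations of (4) are jointly uniform on the pattern.

Fix a packet position, and let $\mathbf F(x)$ be the zero-padded column of the polynomials (1) of the entries in the range. Database $n$ computes and stores the value at $\alpha_n$ of

$$\mathbf G(x)=\sum_{i=1}^y\phi_i(x)\,Q_{i,d}(x)\cdots Q_{i,1}(x)\,\mathbf F(x),$$

omitting the padded rows. We have

$$\mathbf G(f_i)=\Pi\,\mathbf F(f_i),\qquad \deg\mathbf G\le(y-1)+dT+(y+T-1)=R-1.\tag{5}$$

Since every table is computed from the log, (5) holds for all tables.

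*Reading phase:* The user names one slot in the main table and one in each small table in service. Each database returns the sum of its shares of these slots. Exactly one named slot holds the wanted entry, and the others hold zero. By (5), interpolating the $R$ answers and evaluating at $f_1,\dots,f_y$ recovers the block.

*Writing phase:* The user appends a fresh $y$-sharing of the updated block and sends (4) for the table that is due.

*End of the epoch:* In round $E$, the user sends (4) for the matrix that selects the $M$ most recent entries, and the databases return the whole product. The user decodes it, applies its update and uploads $M$ fresh entries as the new log.

**Lemma 3.** *Let $D=E(\tau+\log M)$. Apart from control data:*

- *after $t<E$ rounds of an epoch, each database stores at most $(23M/8+t)w/y$ symbols;*
- *an epoch communicates $2(E+M-1)Rw/y$ symbols;*
- *an epoch makes $O(DRw/y)$ accesses and $O(dE^{2/d}DRw)$ field operations.*

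*The matrix shares of an epoch total $O(Ry\,dE^{\min\{1,2/d\}}D)$ symbols. All constants are absolute.*

*Proof.* An entry or a slot takes $w/y$ symbols per database. There are $M+t$ entries, $M+m$ main slots and fewer than $2m$ small slots. The storage bound follows because $3m\le7M/8$ for $M\ge18$. A round $t<E$ transfers two coded blocks, and round $E$ transfers $2M$.

An epoch has $O(\tau)$ main tables and one final selection, each of dimension at most $2E$. With Lemma 1, the dimensions of all its matrices sum to $O(D)$. A matrix of dimension $\nu$ touches $O(\nu)$ entries and slots, and its factors have $O(d\nu^{1+\min\{1,2/d\}})$ positions. Each of the $R$ databases receives $y$ versions of these factors and applies each version to $w/y$ packets. The reading phases add $O(E\log M)$ slot accesses and slot additions. ∎

### D. Privacy and Security

**Lemma 4.** *Both schemes satisfy the privacy and security condition.*

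*Proof.* Fix the initial model, the indices, the updates and a set of $T$ databases. The schedule and the lengths of all messages are public. These databases receive shares, slot addresses and, in the first scheme, parts of the entries (2).

Condition on all bijections and masks. Every shared object is now fixed and is shared with fresh noise. The coalition sees at most $T$ evaluations of (1) or (4), and at most $T$ of the $T+1$ terms of an additive sharing. Thus, all its shares are jointly uniform, whatever the conditioning.

Next, condition only on the bijections. The addresses are fixed. The entries (2) are independent and uniform, because each has its own mask.

Finally, the labels used in a table are distinct and are determined by the indices. Their images under a uniform bijection form a uniformly random sequence of distinct slots. These sequences are independent across tables. Hence the distribution of the whole view does not depend on the inputs. ∎

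The same holds for any collection of instances with independent randomness.

### E. Storage Mechanism

*1) Submodel partitioning:* Put $\mu(N+1)=0$ and $x_j=\mu(j)-\mu(j+1)$. Layer $j$ consists of capacity $x_j$ in each of databases $1,\dots,j$. The layers partition the storage, and

$$\sum_jx_j=\bar\mu,\qquad\sum_jjx_j=p,\qquad\sum_{j>T}(j-T)x_j=\sigma.\tag{6}$$

We assign a fraction $\lambda_j$ of every submodel to layer $j$.

*2) Staggering:* The part assigned to layer $j$ is cut into $E$ blocks of length $w_j=\lambda_jL/E$, which are managed by $E$ independent instances. During initialization, instance $e\in\{0,\dots,E-1\}$ is advanced by $e$ rounds with index 1 and zero updates.

In every later round, exactly one instance of the layer is at each position of the epoch. Therefore, *the cost of a layer in any one round equals the cost of one instance over a whole epoch*. The instances run in parallel, so a round consists of the directory download, one further reading exchange and the writing step.

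The schedule is public. Free cells can thus be assigned by a fixed rule, and releasing a cell requires no access.

*3) Control data and rounding:* Below, $E=\Theta(M)$. The directories of all instances then total $O(M^2\log M)$ symbols. By Lemmas 1 and 3, so do the matrix shares sent in one round. Rounding $w_j$ up to the required multiple adds $O(M^2)$ stored symbols and $O(M\log M)$ communicated or accessed symbols per round. For $L\ge M^3$, all these terms are $o(L)$. They fit in the storage because both choices below leave a constant fraction of every used layer free.

*Proof of Theorem 1.* Use the first scheme in the layers $j>T$, with

$$\lambda_j=\frac{(j-T)x_j}{\sigma},\qquad E=\Big\lfloor\frac{(\sigma-1)M}{3T+6}\Big\rfloor.$$

By (6), the fractions sum to one. Since $M+(3T+5)E\le\sigma M-E$, Lemma 2 shows that layer $j$ uses at most $x_j(M-E/\sigma)L$ cells per database. Summing (3) over the layers gives

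$$C\le7T+8+2(T+1)M/E+o(1),$$

which is the stated bound. Lemma 2 also gives the access bound.

For the arithmetic cost, we use the theorem of Lotti and Romani [22]: over any field and for every $\delta>0$, there is an integer $g$ such that a $b\times b$ matrix and a $b\times b^g$ matrix can be multiplied in $O(b^{g+1+\delta})$ operations. An algorithm over a prime field also works over its extensions.

If $L\ge M^{g+2}$ and $M$ is large, each part of a log entry has at least $E^g$ symbols. Processing the columns in groups of $b^g$ builds a table for $b\le E$ entries in $O(b^{1+\delta}w_j)$ operations. An epoch has at most $E/b$ such tables for each power of two $b$. The total is $O(E^{1+\delta}w_j)=O(M^\delta L)$, and this dominates the additions in the reading phases. ∎

*Proof of Theorem 2.* Let $y_j=\max\{0,\lfloor(j-\kappa)/2\rfloor\}$ and $s=\sum_jx_jy_j$. Since $2y_j\ge j-\kappa-1$, (6) gives $2s\ge P$. In each layer with $y_j\ge1$, use the second scheme on the first $R_j=2y_j+\kappa\le j$ databases, with

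$$\lambda_j=x_jy_j/s,\qquad\tau=P-6,\qquad E=\lfloor\tau M\rfloor.$$

Between rounds, the instances are at positions $t=0,\dots,E-1$. By Lemma 3, layer $j$ uses at most

$$\Big(\frac{23M}8+\frac E2\Big)\frac{\lambda_jL}{y_j}\le\Big(1-\frac1{8s}\Big)x_jML$$

cells per database. Since $E\ge\tau(M-1)$, the communication cost is, up to $o(1)$,

$$\Big(1+\frac{M-1}E\Big)\sum_{j:\,y_j\ge1}\frac{2\lambda_jR_j}{y_j}\le\Big(1+\frac1\tau\Big)\Big(4+\frac{2\kappa\bar\mu}s\Big).$$

The bound on $C$ follows from $2s\ge P$. The bounds on $C_A$ and $C_F$ follow from Lemma 3. ∎

### F. Short Submodels

*Proof of Theorem 3.* Use a single instance of the second scheme, with $w$ equal to $L$ rounded up to a multiple of $y$, and

$$d=\lceil\log M\rceil,\quad\tau=\lceil9/\varepsilon\rceil,\quad E=\tau M,\quad y=\kappa\tau,\quad N=2y+\kappa.$$

Give each database capacity $(\tau+3)/y$, so that $p\le3(\tau+3)$. Ignoring control data and rounding, Lemma 3 leaves $ML/(8y)$ cells free in each database and gives the average cost

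$$C\le2(1+1/\tau)(2+1/\tau)\le4+8\varepsilon/9.$$

Since $E^{2/d}=O(1)$, it also gives $C_A=O(\log M)$ and $C_F=O(\log^3M)$. The matrix shares average $(\log M)^{O(1)}$ symbols per round.

It remains to avoid downloading the directory, which is an array of $O(M)$ words of $O(\log M)$ bits. A round needs $O(\log M)$ directory operations, plus $O(\nu)$ if it prepares a matrix of dimension $\nu$. The number of operations depends only on $t$ and averages $O(\log M)$.

We keep the directory in the ORAM of [13]. This simulates an array without error, with polylogarithmic private memory, space overhead and expected amortized time overhead. The distribution of its address sequence depends only on the array size and the number of operations. We share its memory words and private registers additively among databases $1,\dots,T+1$, with fresh shares at every write. Each user loads the registers, runs the ORAM and stores the registers again.

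Given the inputs and bijections, the directory operations are fixed. The ORAM addresses are therefore independent of both, and the new shares are uniform. Thus, Lemma 4 continues to hold.

The directory now occupies $M(\log M)^{O(1)}$ cells and adds $(\log M)^{O(1)}$ communicated and accessed symbols per round on average. For a large enough $c$ and $L\ge(\log M)^c$, control data and rounding fit in the free cells and add $o(1)$ to $C$ and $C_A$. ∎

## V. Converse

*Proof of Theorem 4.* Let the initial model $W$ be uniform, and let $S_n$ be the initial content of database $n$. A sequence of $M$ users with zero updates recovers $W$, so $H(W\mid S_{1:N})=0$. Security gives $I(W;S_{1:T})=0$. In $q$-ary units,

$$ML=I(W;S_{T+1:N}\mid S_{1:T})\le\sigma ML,$$

which proves $\sigma\ge1$.

For the access bound, we use the information transfer method, as in [6], [7]. Consider $2^k$ consecutive rounds with average expected access cost $A$. For each $h\in\{1,2,4,\dots,2^{k-1}\}$, divide these rounds into consecutive pairs $(I,J)$ of adjacent intervals of length $h$. Let $Y_{I,J}$ be the number of cells accessed in $J$, and let $X_{I,J}$ be the number of these that are also accessed in $I$.

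Both quantities are sums of functions of individual database views. By privacy, their expectations do not depend on the inputs. We may therefore choose different inputs for each pair.

Fix a pair and start from the zero model. In $I$, add independent uniform vectors to submodels $1,\dots,h$. In $J$, read these submodels. All other indices are fixed, and all other updates are zero. Fix all randomness of the scheme, so that the storage before $I$ is known.

We describe the execution in $J$ as follows. When a cell is first accessed in $J$, we record whether it was accessed in $I$ and, if so, its content at the start of $J$. This record suffices to simulate $J$, and so it determines all $hL$ random symbols. The simulation also determines when the record ends. Hence the $q^{hL}$ possible records form a prefix-free set.

Give weight $1-1/k$ to the answer "not accessed", and weight $1/(qk)$ to each of the other $q$ answers. Let the weight of a record be the product of the weights of its answers. By Kraft's inequality, the weights of all records sum to at most one. The expected negative logarithm of the weight is therefore at least $hL\ln q$. Using $-\ln(1-1/k)\le2/k$ and averaging over the randomness of the scheme gives

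$$hL\ln q\le\mathbb E[X_{I,J}]\ln(qk)+\frac2k\,\mathbb E[Y_{I,J}].\tag{7}$$

Charge a cell counted in $X_{I,J}$ to the first round of $J$ that accesses it. The previous round that accessed this cell lies in $I$, and these two rounds determine the pair $(I,J)$. No access is charged twice, so

$$\sum_{(I,J)}\mathbb E[X_{I,J}]\le2^kAL.$$

For each $h$, the intervals $J$ are disjoint, so

$$\sum_{(I,J)}\mathbb E[Y_{I,J}]\le k2^kAL.$$

Finally, the lengths $h$ sum to $k2^{k-1}$ over all pairs. Summing (7) yields

$$\frac k2\ln q\le A\big(\ln(qk)+2\big).$$

If $q\ge k$, then $(\ln(qk)+2)/\ln q\le2+2/\ln2<5$, and hence $A\ge k/10$. ∎
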